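# Sharp Growth Conditions for the De-biased Lasso Change Point Test in High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study the size of the max-type change point test of Liu, Zhang and Liu (2024), whose theory requires $\log p=O(n^\zeta)$ for some $\zeta<1/7$. We assume that no coefficient changes, the design is sub-Gaussian and well conditioned, the errors are sub-Gaussian, the penalties have the usual form, and the tested subgroup grows. We prove that the Gaussian bootstrap is valid if $s\log p=o(\sqrt n)$, where $s$ bounds the sparsity of the coefficients and of the rows of the precision matrix. For bounded $s$, this raises the exponent from $1/7$ to $1/2$. No symmetry is assumed, although Gaussian approximation of skewed sums generally stops at the exponent $1/3$. Two examples show that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$. In the first, $s=1$ and $\log p\sim c\sqrt n$, and we find the exact limiting size. In the second, $p=n$ and $s\sim c\sqrt n/\log p$. In both, the size can be arbitrarily close to one.

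## 1 Introduction

Regression models with many covariates are often fitted to ordered data, and the fit is meaningful only if the coefficients are stable along that order. Consider independent observations
$$Y_i=X_i^\top\beta^{(1)}\mathbf 1\{i\le k_*\}+X_i^\top\beta^{(2)}\mathbf 1\{i>k_*\}+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^p$ and $k_*$ is unknown. For a subgroup $\mathcal G\subset\{1,\dots,p\}$, Liu, Zhang and Liu (2024), henceforth LZL, test whether $\beta^{(1)}$ and $\beta^{(2)}$ agree on $\mathcal G$. They compare de-biased lasso estimators on the two sides of each time $\lfloor nt\rfloor$, weight the difference by $t(1-t)$, and calibrate the maximum by a Gaussian bootstrap. For fixed trimming, their size theorem assumes
$$\log(pn)=O(n^\zeta)\ \text{ for some }\zeta<1/7,\qquad s\log(pn)=o(\sqrt n).\tag{1.1}$$
We ask how far these two conditions can be improved.

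Detection rates for regression change points have been studied by Zhao et al. (2022), Cho, Kley and Li (2024) and Cho and Li (2025). Calibration is a separate problem. For mean changes, Jirak (2015) obtained a Gumbel limit for polynomially many CUSUM statistics, and Yu and Chen (2021) justified a Gaussian bootstrap when $\log p$ is a small power of $n$.

The limits of the general theory started by Chernozhukov, Chetverikov and Kato (2013) are now known. For bounded data with arbitrary covariance, Gaussian approximation holds when $\log p=o(n^{1/3})$. This range is sharp for skewed independent coordinates, and also for symmetric but nearly identical coordinates (Fang and Koike, 2021; Chernozhukov et al., 2026a). The range $\log p=o(\sqrt n)$ is known for symmetric independent coordinates (Das and Lahiri, 2021). Chernozhukov et al. (2026b) extend it to arrays whose third moments nearly cancel and whose pairwise correlations stay away from $\pm1$. A CUSUM array has neither property: its entries are skewed, and its correlations at neighboring times tend to one.

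The lasso creates a second obstacle. Its remainder has order $s\log p/\sqrt n$, while the maximum fluctuates on the scale $(\log|\mathcal G|)^{-1/2}$. For large subgroups, the usual argument therefore needs $s\log^{3/2}p=o(\sqrt n)$, which again stops at the exponent $1/3$; see Zhang and Cheng (2017) and Dezeure, Bühlmann and Zhang (2017). As written, the anti-concentration step of LZL also needs this extra factor, although it does not appear in (1.1).

Our main contributions are as follows. They concern the null model $\beta^{(1)}=\beta^{(2)}$ under Assumptions (A.1)–(A.5) below.

1. The first condition in (1.1) can be deleted. The test is valid whenever $s\log p=o(\sqrt n)$, whatever the skewness of the data (Theorem 3.1).
2. The resulting exponent $1/2$ is sharp. When $\log p/\sqrt n\to c>0$, the bootstrap is inconsistent for a design with independent entries and $\beta=0$ (Theorem 3.3).
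3. The sparsity condition is sharp already for $p=n$ (Theorem 3.4).
4. The gain is due to the weight $t(1-t)$. With the standardizing weight $\sqrt{t(1-t)}$, the size can tend to one at every exponent in $(1/3,1/2)$ (Proposition 3.5).

The reason for the gain is that the weight forces the null maximum to occur within $O_p((\log|\mathcal G|)^{-1/2})$ of $t=1/2$. At the midpoint, the two segments have the same distribution, so both their skewness and their lasso bias cancel. To use this fact, we expand all lasso fits around one deterministic vector, the noiseless lasso. That the lasso is closer to this vector than to the truth is an idea of van de Geer (2018). We also use the Lindeberg method for a soft maximum (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2013), but with an inverse temperature barely larger than $\sqrt{\log|\mathcal G|}$.

Section 2 recalls the test, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

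Write $L=\log p$ and $q=|\mathcal G|$. For a sequence $f=(f_i)_{i\le n}$, let $\|f\|_n^2=n^{-1}\sum_if_i^2$ and $\mathbb E_If=|I|^{-1}\sum_{i\in I}f_i$. Products of sequences are entrywise, $X_{\cdot j}$ is the $j$-th column, and $X^\top u=(X_i^\top u)_{i\le n}$. The vectors $\mathbf e_j$ form the standard basis, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\psi_1,\psi_2$ denote the usual Orlicz norms. Throughout, $\Gamma$ and $N$ are independent, with $\mathbb P(\Gamma\le y)=\exp(-e^{-y})$ and $N$ standard normal.

## 2 Methodology

The procedures in this section are those of LZL.

### 2.1 Test statistic

Let $\mathcal K=\{\lfloor nt\rfloor:\tau_0\le t\le1-\tau_0\}$. Each $k\in\mathcal K$ defines two segments, $I_1=\{1,\dots,k\}$ and $I_2=\{k+1,\dots,n\}$. The CUSUM of a sequence is
$$\mathcal C_k[f]=\frac1{\sqrt n}\sum_{i=1}^n\Big(\mathbf 1\{i\le k\}-\frac kn\Big)f_i=\frac{k(n-k)}{n^{3/2}}\big(\mathbb E_{I_1}f-\mathbb E_{I_2}f\big).$$

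Let $\hat\gamma_j$ minimize $\frac12\|X^\top(\mathbf e_j-\gamma)\|_n^2+\lambda_0\|\gamma\|_1$ over vectors with $j$-th entry zero. Following van de Geer et al. (2014), define the rows of $\hat\Theta$ and the scales $\hat\omega_{jj}$ by
$$\hat r_j=\|X^\top(\mathbf e_j-\hat\gamma_j)\|_n,\qquad \hat\Theta_j=\frac{\mathbf e_j-\hat\gamma_j}{\hat r_j^2+\lambda_0\|\hat\gamma_j\|_1},\qquad\hat\omega_{jj}=\|X^\top\hat\Theta_j\|_n^2.$$
On a segment $I$, let $\hat\beta^I$ minimize $\frac12\mathbb E_I(Y-X^\top b)^2+\lambda_I\|b\|_1$, and put
$$\breve\beta^I=\hat\beta^I+\hat\Theta\,\mathbb E_I[X(Y-X^\top\hat\beta^I)],\qquad D_{jk}=\frac{k(n-k)}{n^{3/2}}\big(\breve\beta_j^{I_1}-\breve\beta_j^{I_2}\big).$$

Let $\hat k$ maximize $\max_{j\le p}|D_{jk}|$ over $\mathcal K$. Let $\tilde\beta_i$ be the lasso fit on the side of $\hat k$ that contains $i$, and let $\hat\sigma^2=n^{-1}\sum_i(Y_i-X_i^\top\tilde\beta_i)^2$. The test statistic is
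$$T=\max_{j\in\mathcal G,\,k\in\mathcal K}\frac{|D_{jk}|}{\hat\sigma\sqrt{\hat\omega_{jj}}}.$$

### 2.2 Bootstrap approximation

Let $g_1,\dots,g_n$ be i.i.d. standard normal and independent of the data.

**Bootstrap-I** uses $T^b=\max_{j\in\mathcal G,k\in\mathcal K}|\mathcal C_k[(X^\top\hat\Theta_j)g]|/\sqrt{\hat\omega_{jj}}$.

**Bootstrap-II** recomputes $D_{jk}$ from the responses $Y_i^b=X_i^\top\tilde\beta_i+\hat\sigma g_i$ and subtracts $\mathcal C_k[\tilde\beta_{\cdot j}]$. Calling the result $D^b_{jk}$, it uses $T^b=\max_{j\in\mathcal G,k\in\mathcal K}|D_{jk}^b|/(\hat\sigma\sqrt{\hat\omega_{jj}})$.

For fixed $\alpha\in(0,1)$, let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $T^b$. The test rejects when $T\ge\hat c_\alpha$. Every result below holds for both bootstraps.

## 3 Theoretical properties

### 3.1 Basic assumptions

We assume throughout that $\beta^{(1)}=\beta^{(2)}=\beta$. This is also the null model used in the proof of the size theorem of LZL. Let $K$ be a constant.

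**Assumption (A.1).** The $X_i$ are i.i.d. and centered, with covariance $\Sigma=\Theta^{-1}$. Moreover, $\lambda_{\min}(\Sigma)\ge1/K$ and $\|u^\top X_i\|_{\psi_2}\le K\|u\|_2$ for all $u$.

**Assumption (A.2).** The $\epsilon_i$ are i.i.d., centered and independent of the design, with $\|\epsilon_i\|_{\psi_2}\le K$ and standard deviation $\sigma\ge1/K$.

**Assumption (A.3).** The vector $\beta$ and each row of $\Theta$ have at most $s$ non-zero entries.

**Assumption (A.4).** We have $p\ge n$, $q\to\infty$, $\tau_0\le1/4$ and $s^2L=o(n\tau_0)$.

**Assumption (A.5).** The penalties are $\lambda_I=A\sqrt{L/|I|}$ and $\lambda_0=A\sqrt{L/n}$, where $A$ is fixed and sufficiently large in terms of $K$.

Assumption (A.1) is stronger than the coordinatewise tail condition stated by LZL. The segment penalties in (A.5) have the form used in their implementation. For fixed $\tau_0$, the last part of (A.4) follows from $sL=o(\sqrt n)$.

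### 3.2 Main results

#### 3.2.1 Validity of the test

**Theorem 3.1.** Suppose (A.1)–(A.5) hold and $s\log p=o(\sqrt n)$. Then $2T^2-\log(2q)\Rightarrow\Gamma$ and
$$\sup_z\big|\mathbb P(T\le z)-\mathbb P(T^b\le z\mid X,Y)\big|=o_p(1).$$
Moreover, $\mathbb P(T\ge\hat c_\alpha)\to\alpha$.

The probabilistic core is the next result, which also applies to changes in a mean vector.

**Proposition 3.2.** Let $\xi_1,\dots,\xi_n\in\mathbb R^q$ be i.i.d. and centered, with unit variances and covariance eigenvalues in $[1/K,K]$. Suppose
$$\|\xi_{ij}\|_{\psi_1}\le K,\qquad\big\|\max_j|\xi_{ij}|\big\|_{\psi_1}\le K\sqrt{\log q},\qquad q\to\infty,\qquad\log q=o(\sqrt n).$$
For deterministic $w_j\in[1/K,K]$, let $x>0$ solve $\sum_j2e^{-2x^2/w_j^2}=1$, and put $M=\max_j\max_{0\le k\le n}w_j|\mathcal C_k[\xi_{\cdot j}]|$. Then $x(M-x)=O_p(1)$. If all $w_j=1$, then $2M^2-\log(2q)\Rightarrow\Gamma$.

#### 3.2.2 The limit on the dimension

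**Theorem 3.3.** Let $X_{ij}=R_{ij}N_{ij}$, where all factors are independent, $R_{ij}$ is uniform on $\{0,\sqrt2\}$ and $N_{ij}$ is standard normal. Let the errors satisfy (A.2) with a fixed law of variance one, and put $\kappa=\mathbb E\epsilon_1^4-3$. Take $\beta=0$, $\mathcal G=\{1,\dots,p\}$ and $\tau_0=1/4$, and assume (A.5). If $\log p/\sqrt n\to c\in(0,\infty)$, then
$$2T^2-\log(2p)\Rightarrow\Gamma-c^2+\kappa c^2/2,\qquad 2(T^b)^2-\log(2p)\Rightarrow\Gamma-c^2+\sqrt2\,cN,$$
where the second limit holds conditionally on the data, in probability. Hence
$$\mathbb P(T\ge\hat c_\alpha)\to\mathbb P\big(\Gamma+\kappa c^2/2>z_\alpha(c)\big),$$
where $z_\alpha(c)$ is the $(1-\alpha)$-quantile of $\Gamma+\sqrt2cN$.

The two limit laws have different variances, so the bootstrap is inconsistent for every $c>0$, even with Gaussian errors. For each $c>0$, bounded errors with large $\kappa$ bring the limiting size arbitrarily close to one. Re-studentizing does not repair the test: the proof shows that using $T^b/\|g\|_n$ gives the limiting size $1-(1-\alpha)^{\exp(\kappa c^2/2)}$.

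#### 3.2.3 The limit on the sparsity

Fix $c>0$ and $\gamma\in(0,1/2)$. Take $p=n$, $\tau_0=1/4$, and disjoint sets $\mathcal G$ and $S$ of sizes $\lceil n^\gamma\rceil$ and $\lceil c\sqrt n/L\rceil$. With i.i.d. standard normal $\eta_{ij}$, define
$$X_{ij}=\eta_{ij}+\mathbf 1\{j\in\mathcal G\}\sqrt{L/n}\sum_{l\in S}\eta_{il},\qquad\beta_j=\tfrac32A\sqrt{2L/n}\,\mathbf 1\{j\in S\}.\tag{3.1}$$
Let the errors be independent random signs.

**Theorem 3.4.** For large $n$, Model (3.1) satisfies (A.1)–(A.4) with an absolute constant $K$ and with $s\log p/\sqrt n\to c$. Under (A.5), for every $y>0$,
$$\liminf_n\mathbb P(T\ge\hat c_\alpha)\ge1-(1-\alpha)^{\exp(A^2c^2/4-yc\sqrt\gamma)}-\varepsilon_A(y),$$
where $\varepsilon_A$ does not depend on $c$ or $\gamma$, and $\varepsilon_A(y)\to0$ as $y\to\infty$.

Thus, for each $\gamma$, the lower limit of the size tends to one as $c\to\infty$. For each $c>0$, it exceeds $\alpha$ once $\gamma$ is small enough.

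#### 3.2.4 The role of the weight

**Proposition 3.5.** Let the design entries and the errors be i.i.d. from a fixed bounded law with mean zero, variance one and third moment $\kappa_3\ne0$. Take $\beta=0$, $\mathcal G=\{1,\dots,p\}$, $\tau_0=1/4$ and $\log p\sim n^\zeta$ with $1/3<\zeta<1/2$, and assume (A.5). If each term of $T$ and $T^b$ is divided by $\sqrt{t(1-t)}$, where $t=k/n$, then the size tends to one.

For the same data, the original test has limiting size $\alpha$ by Theorem 3.1.

## 4 Conclusions

Under (A.1)–(A.5), the condition $s\log p=o(\sqrt n)$ makes the test of LZL valid. It cannot be relaxed at either end of its range, $s=1$ or $p=n$. We do not claim necessity at every intermediate pair $(s,p)$, and we do not treat changes outside $\mathcal G$. The examples limit the Gaussian calibration of this test, not all tests, since a permutation test keeps its level under our null model.

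# Appendix

## A Some notations

We write "w.h.p." for "with probability tending to one". Positive constants $C$ and $c'$ may change from line to line. Set
$$\rho=sL/\sqrt n,\qquad d_k=|k/n-1/2|,\qquad\lambda_*=A\sqrt{2L/n},\qquad\hat\Sigma_I=\mathbb E_I[XX^\top].$$
For $j\le p$, set
$$\tau_j=\Theta_{jj}^{-1/2},\quad\gamma_j=\mathbf e_j-\tau_j^2\Theta_j,\quad u_j=\tau_j\Theta_j,\quad Z_{\cdot j}=X^\top u_j,\quad\delta_j=\big|\|Z_{\cdot j}\|_n^2-1\big|.$$
Let $\mathcal D$ consist of the $2p$ sequences $X_{\cdot j}$ and $Z_{\cdot j}$. For $b\in\mathbb R^p$, the noiseless lasso $b^*$ is the minimizer over $v$ of $\frac12(v-b)^\top\Sigma(v-b)+\lambda_*\|v\|_1$.

For a Brownian bridge $B$ and $u>\nu/2\ge0$, Doob (1949) gives $\mathbb P(\sup_t\{B(t)\pm\nu(t-\frac12)\}>u)=e^{-2u^2+\nu^2/2}$. Hence
$$\mathbb P\Big(\sup_t\{|B(t)|+\nu|t-\tfrac12|\}>u\Big)\le4e^{-2u^2+\nu^2/2},\tag{S.1}$$
$$\mathbb P\Big(\sup_t|B(t)-\nu(t-\tfrac12)|>u\Big)\sim2e^{-2u^2+\nu^2/2}\qquad(u\to\infty).\tag{S.2}$$
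For (S.2), note that crossing both boundaries forces the range of $B$ above $2u-\nu$. By the Borell–TIS inequality, this has probability at most $e^{-(8+o(1))u^2}$.

## B Useful lemmas

**Lemma B.1.** Under (A.1), (A.2) and $p\ge n$, w.h.p.
$$\Big|\sum_{i\in I}(W_i-\mathbb EW_i)\Big|\le C\sqrt{L(|I|+L)}\tag{S.3}$$
for all intervals $I$ and all products $W$ of two members of $\mathcal D\cup\{\epsilon,g\}$, with $C$ depending only on $K$. If $L\le\sqrt n$, then also w.h.p. $\max_k|\mathcal C_k[W]|\le C\sqrt L$ for all products of two or three members of $\mathcal D$, and $n^{-1}\sum_iW_i^4\le C$ for all $W\in\mathcal D$.

Call $z\in\mathbb R^n$ *regular* if $v:=\|z\|_n^2\in[1/2,2]$ and, for all intervals $I$,
$$n^{-1}\sum_iz_i^4\le C,\qquad\sum_{i\in I}z_i^2\le C(|I|+L),\qquad\max_k\big(|\mathcal C_k[z^2]|+|\mathcal C_k[z^3]|\big)\le C\sqrt L.$$
The next lemma gives a Brownian bridge tail up to a constant factor, despite skewness. In it, $L$ may be any sequence tending to infinity.

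**Lemma B.2.** Let $z$ be deterministic and regular. Let the $\varepsilon_i$ be i.i.d. with mean zero, variance one and bounded $\psi_1$-norm, and write $\mathcal C_k=\mathcal C_k[z\varepsilon]$. Suppose $a\ge1$, $aL=o(\sqrt n)$, $\theta\to\infty$, $\theta=O(\sqrt L)$, and $m\asymp n/(a\theta)^2$ is an integer. Then, for all real $y$,
$$\sum_{k\in m\mathbb Z\cap[0,n]}\mathbb P\Big(\max_{k\le l<k+m,\ l\le n}\{|\mathcal C_k|+a|\mathcal C_l-\mathcal C_k|+d_l\}>y\Big)\le Ca^2e^{-\theta y+\theta^2v/8}.$$
In particular, the case $a=1$ gives
$$\mathbb P\Big(\max_k\{|\mathcal C_k|+d_k\}>y\Big)\le Ce^{-\theta y+\theta^2v/8}.\tag{S.4}$$

We next give three results on lasso estimators. The first is deterministic.

**Lemma B.3.** Let $\hat b$ minimize $\frac12\mathbb E_I(Y-X^\top v)^2+\lambda\|v\|_1$, and suppose $\lambda_{\min}(\Sigma)\ge 1/K$ and $s\|\hat\Sigma_I-\Sigma\|_{\max}=o(1)$. Fix $b$ and $\varphi\in\partial\|b\|_1$ with $\|\varphi\|_2\le C\sqrt s$, and let $J=\{l:|\varphi_l|\ge1/2\}$. Suppose
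$$\mathbb E_I[X(Y-X^\top b)]-\lambda\varphi=E'+E'',\qquad\|E'\|_\infty\le\lambda/4,\qquad\|E''\|_2\le C\lambda\sqrt s.$$
Put $\Delta=\hat b-b$ and $\vartheta=\|E'_J\|_2+\|E''\|_2$. Then
$$\vartheta\le C\lambda\sqrt s,\qquad\|\Delta\|_2\le C\vartheta,\qquad\|\Delta\|_1\le C\sqrt s\,\vartheta,\qquad\Delta^\top\hat\Sigma_I\Delta\le C\vartheta^2.$$

Taking $b$ to be the true coefficient, $\varphi=\operatorname{sign}(b)$ and $E''=-\lambda\varphi$ gives the usual bounds
$$\|\Delta\|_1\le Cs\lambda,\qquad\Delta^\top\hat\Sigma_I\Delta\le Cs\lambda^2.\tag{S.5}$$
Near the midpoint, centering at $\beta^*$ gains a factor $\sqrt L$.

**Lemma B.4.** Suppose (A.1)–(A.5) hold.

(i) If $b$ has $O(s)$ non-zero entries, then so does $b^*$. Moreover, $h=b-b^*$ satisfies $\|h\|_1\le C\rho/\sqrt L$, and $\varphi=\Sigma h/\lambda_*\in\partial\|b^*\|_1$ satisfies $\|\varphi\|_2\le C\sqrt s$.

(ii) There is a random variable $\Xi$ with $\mathbb E\Xi^2\le C$ such that, w.h.p., for all $k\in\mathcal K$ and both segments $I$,
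$$\sqrt s\,\|\hat\beta^I-\beta^*\|_2+\|\hat\beta^I-\beta^*\|_1\le Cs|I|^{-1/2}\big(\Xi+\sqrt L\,d_k\big).\tag{S.6}$$

**Lemma B.5.** Under the conditions of Theorem 3.1, let $w_j^\circ=\tau_j/(\tau_j^2+\lambda_0\|\gamma_j\|_1)$, and let $\hat u_j$ be either $\hat\Theta_j/\sqrt{\hat\omega_{jj}}$ or $\hat\Theta_j/w_j^\circ$. Then, w.h.p., for all $j$ and all intervals $I$, we have $w_j^\circ\asymp\hat\omega_{jj}\asymp1$ and
$$\|\hat u_j-u_j\|_1\le C\rho/\sqrt L,\qquad\big|\|X^\top\hat u_j\|_n^2-1\big|\le C(\delta_j+sL/n),\tag{S.7}$$
$$\Big\|\sum_{i\in I}(\hat\Theta X_iX_i^\top-\mathrm{Id})\Big\|_{\max}\le C\sqrt{L(|I|+L)}.\tag{S.8}$$

The remaining estimation errors need not be uniformly smaller than the fluctuations of the maximum. The last lemma shows that they nevertheless do not affect it.

**Lemma B.6.** Assume the conditions of Theorem 3.1. Let the $\varepsilon_i$ satisfy (A.2) with variance one, and let $h$ be deterministic with $\|h\|_1\le C\rho/\sqrt L$. Define $x$ and $M$ as in Proposition 3.2 for $\xi_{ij}=Z_{ij}\varepsilon_i$, $j\in\mathcal G$, and weights $w_j\asymp1$. With $\hat u_j$ as in Lemma B.5, suppose that, uniformly over $j\in\mathcal G$ and $k\in\mathcal K$,
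$$V_{jk}=\mathcal C_k[(X^\top\hat u_j)(\varepsilon+X^\top h)]+o_p(1)\,(d_k+L^{-1/2}).$$
Then $\max_{j,k}w_j|V_{jk}|=M+o_p(1/x)$, and every maximizer has $d_k=O_p(1/x)$.

## C Proofs of main results

### C.1 Proof of Proposition 3.2

Note that $x\asymp\sqrt{\log q}$. Choose $a\to\infty$ so slowly that $a^2\le x$ and $a^4x^2=o(\sqrt n)$. Let $m=\lfloor n/(ax)^2\rfloor$, and call $m\mathbb Z\cap[0,n]$ the grid. Let $(U_\nu)$ list the variables $x(\pm w_j\mathcal C_k[\xi_{\cdot j}]-x)$ for all $j$ and all grid points with $d_k\le a/x$. Define
$$M_0=x(M-x),\qquad M_1=\max_\nu U_\nu,\qquad F=a^{-1}\log\sum_\nu e^{aU_\nu}.$$

**Step 1 (Reduction to a soft maximum).** Apply Lemma B.2 to each $j$, with $z\equiv1$, $L=\log q$ and $\theta=4x/w_j$. Consider the variables
$$x\Big(w_j\max_{k\le l<k+m}\{|\mathcal C_k|+a|\mathcal C_l-\mathcal C_k|+d_l\}-x\Big),$$
indexed by $j$ and by grid points $k$. The expected number of them above $y$ is at most
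$$Ca^2\sum_je^{-2x^2/w_j^2-4y/w_j^2}.\tag{S.9}$$
So the positive part $\bar M$ of their maximum is $O_p(\log a)$. If $M_2$ denotes the analogue of $M_1$ over the whole grid, then
$$M_2\le M_0\le(1-1/a)M_2+\bar M/a,\qquad M_1\le M_2\le\max(M_1,\bar M-a/K).$$

Let $a_0=5K^2$. Integrating (S.9) against $a_0e^{a_0y}$ over $y\le0$ gives $\mathbb E\sum_\nu e^{a_0\min(U_\nu,0)}\le Ca^2$. Since $U_\nu\le\bar M$,
$$M_1\le F\le(1-a_0/a)M_1+a^{-1}\log\sum_\nu e^{a_0U_\nu}\le(1-a_0/a)M_1+O_p(a^{-1}\log a).$$
Therefore, for every fixed $y$, the variables $M_0\vee y$, $M_1\vee y$ and $F\vee y$ differ by $o_p(1)$. If one of $M_0,M_1,F$ converges in law, all three have the same limit.

**Step 2 (Gaussian approximation).** Let $f$ be bounded with four bounded derivatives. For $r\le4$, the $r$-th derivative tensor of $f\circ F$ is a sum of boundedly many terms. Each term is a factor of size $O(a^r)$ times a probability mass function on $r$-tuples of indices. These mass functions are products of Kronecker deltas and of the weights $e^{aU_\nu}/\sum_{\nu'}e^{aU_{\nu'}}$. When $U$ moves by $V$, they change by a factor of at most $e^{8a\|V\|_\infty}$.

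Group the observations into pairs $\{i,n+1-i\}$, with one singleton if $n$ is odd. Replace the groups one at a time by Gaussian vectors with the same covariance. Let $V$ be the contribution of a group to $U$. Its entries have $\psi_1$-norm $O(x/\sqrt n)$, and $a\|V\|_\infty$ has $\psi_1$-norm $O(ax^2/\sqrt n)=o(1)$. The same holds for its Gaussian replacement.

Expand $f\circ F$ to third order around the contribution of all other groups. The terms of order one and two match. The expected remainders sum to $O(a^4x^4/n)$.

If $i\le n/2-an/x$, then $i\le k<n+1-i$ for every retained $k$. A mixed third moment of $V$ at times $t_1,t_2,t_3$ then contains the factor
$$(1-t_1)(1-t_2)(1-t_3)-t_1t_2t_3=O(a/x).$$
There are only $O(an/x)$ other groups. Hence the third order terms sum to
$$O\big(a^3(x/\sqrt n)^3\,an/x\big)=O(a^4x^2/\sqrt n)=o(1).$$
So replacing $\xi$ by Gaussian vectors changes $\mathbb Ef(F)$ by $o(1)$.

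**Step 3 (Removing the correlations).** We use the inequality of Li and Shao (2002). For two centered Gaussian vectors with unit variances and correlation matrices $r^0,r^1$, the distribution functions at $(u_\nu)$ differ by at most
$$\frac14\sum_{\nu<\nu'}|r^1_{\nu\nu'}-r^0_{\nu\nu'}|\exp\Big\{-\frac{u_\nu^2+u_{\nu'}^2}{2(1+|r^0_{\nu\nu'}|\vee|r^1_{\nu\nu'}|)}\Big\}.$$
Fix $y$ and put $\pi_j=\exp\{-2(x+y/x)^2/w_j^2\}$. Then $\sum_j\pi_j\le C$ and $e^{-Cx^2}\le\pi_j\le e^{-c'x^2}$. The correlations $\varrho_{jj'}$ of $\xi$ satisfy $\sum_{j'}\varrho_{jj'}^2\le K^2$, and $|\varrho_{jj'}|\le1-1/K$ for $j\ne j'$.

Each CUSUM has variance at most $1/4$, and the grid has $O(x^3)$ points. So making the Gaussian coordinates independent changes $\mathbb P(M_1\le y)$ by at most
$$Cx^6\sum_{j\ne j'}|\varrho_{jj'}|(\pi_j\pi_{j'})^{1/(1+|\varrho_{jj'}|)}.$$
If $|\varrho_{jj'}|\le x^{-2}$, the summand is at most $C|\varrho_{jj'}|\pi_j\pi_{j'}$, and these summands total at most $C\|\pi\|_2$. Each $j$ has at most $K^2x^4$ other partners, and for them the summand is at most $\pi_j^{1+c'}+\pi_{j'}^{1+c'}$. The whole bound is thus $O(x^{10}e^{-c'x^2})=o(1)$.

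**Step 4 (The independent Gaussian case).** Now $\mathcal C_k[\xi_{\cdot j}]=B_j(k/n)$ for independent Brownian bridges. Passing to continuous time changes $M$ by $O_p(\sqrt{\log(qn)/n})=o_p(1/x)$. By (S.2),
$$\mathbb P(M_0\le y)=\exp\Big\{-\sum_j2e^{-2x^2/w_j^2}e^{-4y/w_j^2}\Big\}+o(1).$$
The distribution functions on the right are tight and equicontinuous, and they equal $\exp(-e^{-4y})$ when all $w_j=1$. Along any subsequence on which they converge, Steps 1–3 transfer the limit to the original $M_0$. This proves both claims. ∎

### C.2 Proof of Theorem 3.1

Proposition 3.2 applies to $\xi_{ij}=Z_{ij}\varepsilon_i$, because $\Theta$ is well conditioned and $\|\max_{j\in\mathcal G}|Z_{ij}|\|_{\psi_2}\le C\sqrt{\log q}$.

**Step 1 (Decomposition of the statistic).** For every vector $b$,
$$\breve\beta^I=b+\hat\Theta\,\mathbb E_I[X(Y-X^\top b)]-(\hat\Theta\hat\Sigma_I-\mathrm{Id})(\hat\beta^I-b).\tag{S.10}$$
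Take $b=\beta^*$ and $h=\beta-\beta^*$. Since $k(n-k)/n^{3/2}\le|I|/\sqrt n$, (S.6) and (S.8) give, uniformly in $j$ and $k$,
$$D_{jk}=\mathcal C_k[(X^\top\hat\Theta_j)(\epsilon+X^\top h)]+O_p(\rho)(d_k+L^{-1/2}).$$

**Step 2 (The limit of $T$).** Apply Lemma B.6 to all $p$ coordinates, with $V_{jk}=D_{jk}/(\sigma w_j^\circ)$ and $w_j=w_j^\circ$. This gives $d_{\hat k}=O_p(L^{-1/2})$. By (S.3) and (S.5),
$$\hat\sigma^2=\|\epsilon\|_n^2+O_p(sL/n)=\sigma^2+O_p(n^{-1/2}).$$
Now apply Lemma B.6 to $\mathcal G$, with $V_{jk}=D_{jk}/(\sigma\sqrt{\hat\omega_{jj}})$ and $w_j=1$. As $\log q=o(\sqrt n)$, replacing $\sigma$ by $\hat\sigma$ changes $T^2$ by $o_p(1)$. Proposition 3.2 yields $2T^2-\log(2q)\Rightarrow\Gamma$.

**Step 3 (Decomposition of the bootstrap statistic).** We show that, under the joint law of the data and $g$,
$$T^b=M(g)+o_p\big((\log q)^{-1/2}\big),\qquad M(g):=\max_{j\in\mathcal G}\max_k|\mathcal C_k[Z_{\cdot j}g]|.\tag{S.11}$$
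For Bootstrap-I, this is Lemma B.6 with $h=0$.

For Bootstrap-II, let $f_i=\tilde\beta_i-\beta^*$. By (S.6) and Step 2,
$$\max_i\|f_i\|_2=O_p(\sqrt{s/n}),\qquad\max_i\|f_i\|_1=O_p(s/\sqrt n).$$
Put $\beta^{**}=(\beta^*)^*$, $h'=\beta^*-\beta^{**}$ and $\varphi'=\Sigma h'/\lambda_*$. Apply Lemma B.3 to the bootstrap fits, with $b=\beta^{**}$ and
$$E'=\hat\sigma\,\mathbb E_I[Xg]+(\hat\Sigma_I-\Sigma)h'+\mathbb E_I[(XX^\top-\Sigma)f],\qquad E''=(\lambda_*-\lambda_I)\varphi'+\Sigma\,\mathbb E_If.$$
Since $f$ is constant on two intervals, (S.3) bounds the last term of $E'$ by $o_p(|I|^{-1/2})$ in the sup norm. So the two terms containing $f$ add only $O_p(\sqrt{s/|I|})$ to $\vartheta$. The other terms are those in the proof of Lemma B.4(ii). Hence (S.6) holds for the bootstrap fits, centered at $\beta^{**}$, with some $\Xi=O_p(1)$.

Next, (S.8) gives
$$\hat\Theta_j^\top\mathcal C_k[XX^\top f]=\mathcal C_k[\tilde\beta_{\cdot j}]+O_p(\rho/\sqrt L),$$
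and the first term on the right is the bootstrap centering. Thus (S.10) with $b=\beta^{**}$ yields
$$D^b_{jk}=\mathcal C_k[(X^\top\hat\Theta_j)(\hat\sigma g+X^\top h')]+O_p(\rho)(d_k+L^{-1/2}).$$
Divide by $\hat\sigma\sqrt{\hat\omega_{jj}}$. Replacing $h'/\hat\sigma$ by $h'/\sigma$ costs $O_p(\rho/\sqrt n)$, by Lemma B.1. Lemma B.6 now gives (S.11).

**Step 4 (Conditional convergence).** We use the device of Hoeffding (1952). Let $g'$ be an independent copy of $g$, and let $P_n=\mathbb P(2M(g)^2-\log(2q)\le y\mid X)$. Proposition 3.2 gives $\mathbb EP_n\to\exp(-e^{-y})$. Applied to the $2q$ coordinates $(Z_{ij}g_i,Z_{ij}g_i')$, it gives $\mathbb EP_n^2\to\exp(-2e^{-y})$. Hence $P_n\to\exp(-e^{-y})$ in probability.

By (S.11) and Markov's inequality, $2(T^b)^2-\log(2q)$ has the same conditional limit. The limiting distribution function is continuous and strictly increasing, so the remaining claims follow. ∎

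### C.3 Proof of Theorem 3.3

By (S.3) and the KKT conditions, w.h.p. all node-wise, segment and bootstrap lasso fits are zero. Then, for both bootstraps,
$$T=\max_jM_j(\epsilon),\qquad T^b=\|g\|_n\max_jM_j(g),\qquad M_j(e):=\frac{\max_{k\in\mathcal K}|\mathcal C_k[X_{\cdot j}e]|}{\|X_{\cdot j}\|_n\|e\|_n}.$$
Put $\ell=\log(2p)$. Consider deterministic sequences $e$ with
$$\|e\|_n=1,\qquad n^{-1}\sum_ie_i^4\to m_4,\qquad\max_i|e_i|+\max_k|\mathcal C_k[e^2]|\le\log n.$$
The normalized sequences $\epsilon$ and $g$ have these properties in probability, with $m_4=3+\kappa$ and $m_4=3$. In Steps 1–3, we prove that
$$p\,\mathbb P\big(2M_1(e)^2>\ell+y\big)\to\exp\{-y+c^2(m_4-5)/2\}.\tag{S.12}$$

**Step 1 (A Gaussian tail).** Condition on $R=R_{\cdot1}$, and let $m$ be its number of non-zero entries. Define
$$V_k=\frac1n\sum_{i\le k}R_i^2e_i^2,\quad t_k=\frac{V_k}{V_n},\quad\Delta=\max_k\Big|t_k-\frac kn\Big|,\quad v=\frac{V_n}{\|R\|_n^2},\quad Q=\frac{\|X_{\cdot1}\|_n^2}{\|R\|_n^2}.$$
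The $R_i^2-1$ are random signs, and $\sqrt{L/n}\asymp L^{-1/2}$. By Hoeffding's inequality, outside an event of probability $O(p^{-2})$,
$$|m/n-1/2|+|V_n-1|+\Delta\le CL^{-1/2}.\tag{S.13}$$
Kolmogorov's maximal inequality also gives $\Delta=O_p(n^{-1/2}\log n)=o_p(L^{-1/2})$.

Given $R$, we have $Q\sim\chi_m^2/m$. This variable is independent of $M_1(e)$, which depends only on the direction of a standard Gaussian vector. Moreover,
$$H:=M_1(e)\sqrt{Q/v}\ \overset d=\ \max_{k\in\mathcal K}|B(t_k)+(t_k-k/n)N|,$$
with $B$ and $N$ independent. Doob's formula gives
$$\mathbb P(H>u\mid R)\le2e^{-2u^2}\,\mathbb E_Ne^{4u\Delta|N|}.\tag{S.14}$$

Suppose now that (S.13) holds, $\Delta=o(L^{-1/2})$ and $u\asymp\sqrt L$. We claim that $\mathbb P(H>u\mid R)\sim2e^{-2u^2}$. The upper bound is (S.14). For the lower bound, fix $\eta>0$. By (S.2) and the Borell–TIS inequality, $|B|$ reaches $u+\eta/u$ in $[1/3,2/3]$ with probability $(2+o(1))e^{-2u^2-4\eta}$. The next $t_k$ after the first such time is within $C\log^2n/n$ of it, and $k\in\mathcal K$. By the strong Markov property, $|B|$ drops by only $o_p(1/u)$ in between. Letting $\eta\to0$ proves the claim.

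**Step 2 (Removing $Q$).** Define the non-increasing function
$$\Psi_n(y)=p\,\mathbb P\big(\ell\log\{2M_1(e)^2/(v\ell)\}>y\mid R\big).$$
Independence gives
$$\mathbb E[\Psi_n(y-\ell\log Q)\mid R]=p\,\mathbb P(2H^2>\ell e^{y/\ell}\mid R).\tag{S.15}$$
Under (S.13), we have $\mathbb P(Q\ge1\mid R)\ge1/3$. So (S.14) and (S.15) give $\Psi_n(y)\le Ce^{-y}$ for $y\le0$, and hence $\Psi_n(y)\le C(1+e^{-y})$ for all $y$.

Take a sequence of $R$ as in the claim of Step 1. The right side of (S.15) tends to $e^{-y}$. Also $\ell\log Q\Rightarrow2cN$, and $\mathbb EQ^{2\ell}\le\mathbb Ee^{2\ell(Q-1)}\le C$. Thus every Helly limit $\Psi$ of $\Psi_n$ satisfies $\mathbb E\Psi(y-2cN)=e^{-y}$ for all $y$.

The function $e^{-y-2c^2}$ satisfies the same equation. By uniqueness of the two-sided Laplace transform of $\Psi(u)e^{-u^2/(8c^2)}$, the two functions agree. Therefore $\Psi_n(y)\to e^{-y-2c^2}$ locally uniformly.

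**Step 3 (Averaging over $R$).** Since $\|e\|_n=1$,
$$v-1=\frac1{n\|R\|_n^2}\sum_i(R_i^2-1)(e_i^2-1).$$
The Lindeberg central limit theorem gives $\ell\log v\Rightarrow c\sqrt{m_4-1}\,N$. On the event (S.13), the variables $v^\ell\le e^{\ell(v-1)}$ are uniformly integrable, by Hoeffding's inequality. Up to $O(1/p)$, the left side of (S.12) is the expectation of $\Psi_n(y+o(1)-\ell\log v)$ on that event. It therefore tends to $\exp\{-y-2c^2+c^2(m_4-1)/2\}$, which proves (S.12).

**Step 4 (The two limit laws).** Given $\epsilon$, the columns are i.i.d., so (S.12) gives the limit of $T$. Likewise, given $g$, we have $2\max_jM_j(g)^2-\ell\Rightarrow\Gamma-c^2$. Since $\ell(\|g\|_n^2-1)\Rightarrow\sqrt2cN$, we obtain the stated limit of $T^b$ under the joint law.

To make it conditional, let $g'$ be an independent copy of $g$, and condition on both. By Hoeffding's and Bernstein's inequalities, for $(g,g')$ in a set of probability tending to one,
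$$\max_k\Big|\sum_{i\le k}R_i^2g_ig_i'\Big|=o(n),\qquad\|X_{\cdot1}\|_n=1+o(1)$$
outside an event of probability $O(p^{-2})$. Given $R$ satisfying the first relation and (S.13) for both sequences, each of the $O(n^2)$ variables $\mathcal C_k[X_{\cdot1}g]\pm\mathcal C_{k'}[X_{\cdot1}g']$ is Gaussian with variance at most $1/2+o(1)$.

If both $2M_1(g)^2$ and $2M_1(g')^2$ exceed $\ell-O(1)$, one of these variables exceeds $(2-o(1))\sqrt{\ell/2}$ in absolute value. This has probability at most $p^{-2+o(1)}=o(1/p)$. So the two maxima over $j$ are asymptotically independent of each other and of $(g,g')$. Step 4 of Section C.2 now gives conditional convergence, both for $T^b$ and for $T^b/\|g\|_n$. The size formulas follow. ∎

### C.4 Proof of Theorem 3.4

Let $\mu=\sqrt{L/n}$. Then $X_i=(\mathrm{Id}+\mu\mathbf 1_{\mathcal G}\mathbf 1_S^\top)\eta_i$ with $\mu\sqrt{q|S|}\to0$, and
$$\Theta=(\mathrm{Id}-\mu\mathbf 1_S\mathbf 1_{\mathcal G}^\top)(\mathrm{Id}-\mu\mathbf 1_{\mathcal G}\mathbf 1_S^\top).$$
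This proves the first claim with $s=|S|+q$.

**Step 1 (The lasso fits).** By (S.3), w.h.p. both $\|\hat\Sigma_I-\mathrm{Id}\|_{\max}$ and $\|\mathbb E_I[X\epsilon]\|_\infty$ are at most $\lambda_I/100$, on all segments and on the full sample. So the node-wise fits vanish and $\hat\Theta_j=\mathbf e_j/\|X_{\cdot j}\|_n^2$.

As in Wainwright (2009), consider the lasso restricted to $S$, with subgradient $\hat\varphi^I$. Since $s\lambda_I\to0$, its KKT conditions give $\|\hat\beta^I-\beta\|_\infty\le2\lambda_I$, and then
$$\big|\hat\beta_l^I+\lambda_I\hat\varphi_l^I-\tfrac32\lambda_*\big|\le\lambda_I/50,\qquad l\in S.\tag{S.16}$$
Its scores outside $S$ are at most $\lambda_I/50$ in absolute value, so it is the unique unrestricted lasso. If $d_k\le1/10$, then $\lambda_I<1.12\lambda_*$, and (S.16) forces $\hat\varphi^I_l=1$ for all $l\in S$.

**Step 2 (A drift).** Write $\mathcal C_k[\eta_{\cdot j}\epsilon]=B_j(k/n)$ for independent Brownian bridges $B_j$. The residual sequence $r^{(k)}$ of the two restricted fits is independent of $(\eta_{\cdot j})_{j\notin S}$, and $\|r^{(k)}-\epsilon\|_n=O(n^{-1/4})$ by (S.5). Thus $\hat\sigma=1+O_p(n^{-1/4})$. A Gaussian union bound and the KKT conditions give, uniformly over $j\notin S$ and $t=k/n$,
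$$D_{jk}=B_j(t)+\mathbf 1\{j\in\mathcal G\}\,m_k+o_p(L^{-1/2}),$$
$$m_k=\sqrt n\,t(1-t)\,\mu\sum_{l\in S}\big(\lambda_{I_1}\hat\varphi_l^{I_1}-\lambda_{I_2}\hat\varphi_l^{I_2}\big)=O(1).$$
For $d_k\le L^{-1/3}$, Step 1 shows that, with $\nu=Ac/\sqrt2$,
$$m_k=\frac{A|S|L}{\sqrt n}\,t(1-t)\{t^{-1/2}-(1-t)^{-1/2}\}=-\nu(t-\tfrac12)+O(1/L).$$

Let $M_\nu=\max_{j\in\mathcal G}\sup_t|B_j(t)-\nu(t-\frac12)|$. By (S.2), $2M_\nu^2-\log(2q)\Rightarrow\Gamma+A^2c^2/4$. By (S.1) with $\nu+1$ in place of $\nu$, the maximum is attained within $O_p(L^{-1/2})$ of the midpoint. Hence
$$T\ge M_\nu-o_p(L^{-1/2}).\tag{S.17}$$

**Step 3 (Control of $\hat k$).** For $j\in S$, (S.10) with $b=\beta$ gives $D_{jk}=B_j(k/n)+O_p(1)$ uniformly. Since $|\mathcal G\cup S|\le\sqrt n$, the maximum of $|D_{jk}|$ over $j\in\mathcal G\cup S$ is at most $\sqrt{L/4}+O_p(1)$. The maximum over the other coordinates is $\sqrt{L/2}+o_p(1)$, so they determine $\hat k$.

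By (S.1) with $\nu=1$ and (S.2) with $\nu=0$, the variable $\sqrt L\,d_{\hat k}$ is asymptotically tight, with bounds free of $c$ and $\gamma$. The same is true of $\Xi'=\Xi+\sqrt L\,d_{\hat k}$, with $\Xi$ from Lemma B.4.

**Step 4 (Control of $\hat c_\alpha$).** Bernstein's inequality shows that the Bootstrap-I statistic is $\max_{j\in\mathcal G,k\in\mathcal K}|\mathcal C_k[\eta_{\cdot j}g]|+o_p(L^{-1/2})$. Step 4 of Section C.2 gives the conditional Gumbel limit for this maximum taken over all $k$.

For Bootstrap-II, (S.16) gives $\|\tilde\beta_i\|_\infty\le0.53\lambda_*\le0.75\lambda_I$ w.h.p., for every segment $I$. By (S.3), $\|\mathbb E_I[XY^b]\|_\infty<\lambda_I$, so all bootstrap fits vanish. For $j\in\mathcal G$, it follows that $D^b_{jk}=\mathcal C_k[X_{\cdot j}Y^b]/\|X_{\cdot j}\|_n^2$.

The KKT conditions give $\beta^*=\frac12\lambda_*\mathbf 1_S$. Write $\tilde\beta_i=\beta^*+f_i$, where $f_i$ is supported on $S$. Since $\|\beta^*\|_2=O(n^{-1/4})$, Bernstein's inequality gives $\mathcal C_k[X_{\cdot j}X^\top\beta^*]=o_p(L^{-1/2})$ uniformly. By (S.3) and (S.6),
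$$|\mathcal C_k[X_{\cdot j}X^\top f]|\le C\sqrt L\max_i\|f_i\|_1\le Cc\,\Xi'/\sqrt L,$$
where $C$ depends only on $A$. This bound does not involve $g$. As $\log q\sim\gamma L$, both bootstraps satisfy
$$2\hat c_\alpha^2-\log(2q)\le z_\alpha(0)+Cc\sqrt\gamma\,\Xi'+o_p(1),$$
where $z_\alpha(0)$ is the $(1-\alpha)$-quantile of $\Gamma$. Combining this with (S.17) on the event $\{C\Xi'\le y\}$ completes the proof. ∎

### C.5 Proof of Proposition 3.5

As in Section C.3, all lasso fits vanish w.h.p. Condition on $\epsilon$ and take $k=\lfloor n/3\rfloor$. The standardized term for column $j$ is $|S_j|/\|X_{\cdot j}\|_n$, where $S_j=\sum_ia_iX_{ij}$ and
$$\max_i|a_i|=O_p(n^{-1/2}),\quad\sum_ia_i=O_p(1),\quad\sum_ia_i^2=1+O_p(n^{-1/2}),\quad\sqrt n\sum_ia_i^3\overset p\to\kappa_3/\sqrt2.$$
For $\theta=O(\sqrt L)$, the cumulant function $\Lambda$ of $S_j$ satisfies
$$\Lambda(\theta)=\frac{\theta^2}2+\frac{b_n\theta^3}{6\sqrt n}+o_p(1),\qquad\theta\Lambda'(\theta)=\theta^2+\frac{b_n\theta^3}{2\sqrt n}+o_p(1),\qquad b_n\overset p\to\frac{\kappa_3^2}{\sqrt2}.$$
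Choose $\theta>0$ with $\theta\Lambda'(\theta)-\Lambda(\theta)=L-\log n$. Since $L^{3/2}/\sqrt n\gg\log n$, w.h.p. $\Lambda'(\theta)^2\ge2L+c'L^{3/2}/\sqrt n$.

Tilt the column by $e^{\theta S_j}$. By the Berry–Esseen theorem, $0\le S_j-\Lambda'(\theta)\le1/\theta$ has tilted probability at least $c'/\theta$. The tilted mean of $\|X_{\cdot j}\|_n^2$ is $1+O_p(L/n)$. By Hoeffding's inequality, this variable exceeds $1+n^{-1/2}\log n$ with tilted probability $o(1/n)$. Undoing the tilt, the event that $S_j\ge\Lambda'(\theta)$ and $\|X_{\cdot j}\|_n^2\le1+n^{-1/2}\log n$ has probability at least $c'n/(\theta p)\gg1/p$. The columns are independent, so w.h.p. the squared statistic is at least $2L+c'L^{3/2}/\sqrt n$.

Given $X$ with $\min_j\|X_{\cdot j}\|_n^2\ge1/2$, each standardized bootstrap term is Gaussian with variance at most $1+C\chi_j/\sqrt n$, where $\chi_j=\max_k|\mathcal C_k[X_{\cdot j}^2]|$. The conditional probability that some squared term exceeds $2L+4\log n$ is at most
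$$2n\sum_j\exp\{-L-2\log n+CL\chi_j/\sqrt n\}.$$
Since $\chi_j$ is sub-Gaussian and $L=o(\sqrt n)$, this has expectation $O(1/n)$. Hence the test rejects w.h.p. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

If the $W_i$ are i.i.d. products of $r\in\{2,3,4\}$ sub-Gaussian variables, Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) gives
$$\mathbb P\Big(\Big|\sum_{i\in I}(W_i-\mathbb EW_i)\Big|>C\big(\sqrt{|I|u}+u^{r/2}\big)\Big)\le2e^{-u}.$$
Take $u=7L$ and use a union bound over intervals and products. If $L\le\sqrt n$, then $L^{3/2}\le\sqrt{nL}$ and $L^2\le n$, which gives the remaining claims. ∎

### D.2 Proof of Lemma B.2

Fix $k$, and write $t=k/n$ and $d=d_k$. Let $H=\max_l|n^{-1/2}\sum_{k<i\le l}z_i\varepsilon_i|$, with $l$ ranging over the block of $k$. The maximum in the lemma is at most $\max S+aH+d+m/n$, where $S$ ranges over the four sums
$$S=n^{-1/2}\sum_ib_iz_i\varepsilon_i,\qquad b_i=\pm\big(\mathbf 1\{i\le k\}-t\pm am/n\big).$$
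Let $S^\circ$ be $S$ with the terms $k<i<k+m$ removed. Then $S\le S^\circ+2H$, and $S^\circ$ is independent of $H$.

**Control of $H$.** Regularity gives $a\theta\max_i|z_i|/\sqrt n=o(1)$. By Doob's maximal inequality,
$$\mathbb Ee^{3a\theta H}\le C\exp\{Ca^2\theta^2(m+L)/n\}\le C.$$

**Control of $S^\circ$.** Since $am/n=O(\theta^{-2})$,
$$\frac1n\sum_ib_i^2z_i^2=\Big(\frac14-d^2\Big)v+\frac{1-2t}{\sqrt n}\,\mathcal C_k[z^2]+O(\theta^{-2}),$$
$$\pm\frac1n\sum_ib_i^3z_i^3=\frac{t(1-t)(1-2t)}n\sum_iz_i^3+\frac{(1-t)^3+t^3}{\sqrt n}\,\mathcal C_k[z^3]+O(\theta^{-2}).$$
Near zero, $0\le\log\mathbb Ee^{u\varepsilon_1}\le u^2/2+u^3\mathbb E\varepsilon_1^3/6+Cu^4$. Using $\theta^2\le CL\le C\sqrt n$, we obtain
$$\Lambda:=\log\mathbb Ee^{\theta S^\circ}\le\log\mathbb Ee^{\theta S}\le\theta^2v/8-\theta^2d^2/4+C\theta d+C.$$

Suppose $d\le1/4$, and tilt by $e^{\theta S^\circ}$. The summands stay independent, their total variance is bounded below, and their Lyapunov ratio is $O(n^{-1/2})$. By the Berry–Esseen theorem, every interval of length $1/\theta$ has tilted probability at most $C/\theta$. Summing over such intervals gives $\mathbb P(S^\circ>y)\le C\theta^{-1}e^{\Lambda-\theta y}$ for all $y$. If $d>1/4$, we use Markov's inequality instead, and the term $-\theta^2d^2/4$ absorbs the missing factor $\theta^{-1}$.

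Conditioning on $H$, we conclude that the $k$-th probability in the lemma is at most
$$C\theta^{-1}\exp\{-\theta y+\theta^2v/8-\theta^2d_k^2/8\}.$$
Finally, $\sum_{k\in m\mathbb Z}e^{-\theta^2d_k^2/8}\le C(1+n/(m\theta))\le Ca^2\theta$. ∎

### D.3 Proof of Lemma B.3

We have $|J|\le4\|\varphi\|_2^2\le Cs$, so $\vartheta\le C\lambda\sqrt s$. The KKT conditions read
$$\hat\Sigma_I\Delta+\lambda(\hat\varphi-\varphi)=E'+E'',\qquad\hat\varphi\in\partial\|\hat b\|_1.$$
Each product $(\hat\varphi_l-\varphi_l)\Delta_l$ is non-negative. For $l\notin J$ we have $b_l=0$, so the product is at least $|\Delta_l|/2$. Multiplying by $\Delta$ gives
$$\Delta^\top\hat\Sigma_I\Delta+\frac\lambda4\|\Delta_{J^c}\|_1\le\vartheta\|\Delta\|_2.$$
Hence $\|\Delta\|_1\le C\sqrt s\|\Delta\|_2$, and therefore $\Delta^\top\hat\Sigma_I\Delta\ge(1/K-o(1))\|\Delta\|_2^2$. The bounds follow. ∎

### D.4 Proof of Lemma B.4

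(i) The KKT conditions give $\varphi\in\partial\|b^*\|_1$. With $S$ the support of $b$,
$$h^\top\Sigma h=\lambda_*\varphi^\top(b-b^*)\le\lambda_*(\|b\|_1-\|b^*\|_1)\le\lambda_*(\|h_S\|_1-\|h_{S^c}\|_1).$$
Thus $\|h\|_2\le C\lambda_*\sqrt s$ and $\|h\|_1\le Cs\lambda_*$. Since $\Sigma$ has bounded eigenvalues, $\|\varphi\|_2\le C\sqrt s$. The support of $b^*$ has size at most $\|\varphi\|_2^2$.

(ii) Take $h$ and $\varphi$ from (i) for $b=\beta$, and let $W_i=X_i(\epsilon_i+X_i^\top h)$. Apply Lemma B.3 at $\beta^*$, with
$$E'=\mathbb E_I[W-\mathbb EW],\qquad E''=(\lambda_*-\lambda_I)\varphi.$$
Its conditions hold w.h.p., by (S.3), (A.4), (A.5) and $\lambda_*\le\sqrt2\lambda_I$. The set $J$ is deterministic, so Doob's inequality shows that
$$\Xi=(sn)^{-1/2}\max_I\Big\|\sum_{i\in I}(W_i-\mathbb EW_i)_J\Big\|_2,$$
with the maximum over segments, satisfies $\mathbb E\Xi^2\le C$. Also $\sqrt{|I|}\,|\lambda_*-\lambda_I|\le2A\sqrt L\,d_k$. For $d_k\le1/4$, it follows that $\vartheta\le C\sqrt{s/|I|}\,(\Xi+\sqrt L\,d_k)$. For $d_k>1/4$, the same bound follows from $\vartheta\le C\lambda_I\sqrt s$. ∎

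### D.5 Proof of Lemma B.5

The $j$-th node-wise regression has coefficient $\gamma_j$ and error $\tau_jZ_{\cdot j}$, which is uncorrelated with the other columns. By (S.3) and (S.5), w.h.p., for all $j$,
$$\|\hat\gamma_j-\gamma_j\|_1\le Cs\sqrt{L/n},\qquad\hat r_j^2=\tau_j^2\|Z_{\cdot j}\|_n^2+O(sL/n),\qquad\delta_j\le C\sqrt{L/n}.$$
Since $\|\gamma_j\|_1\le C\sqrt s$, we get $w_j^\circ\asymp\hat\omega_{jj}\asymp1$. Both choices of $\hat u_j$ have the form
$$\hat u_j=\{1+O(\delta_j+sL/n)\}\,(\mathbf e_j-\hat\gamma_j)/\tau_j$$
with a scalar first factor, which gives (S.7).

For (S.8), let $\hat\Sigma$ be the full sample covariance, and write the sum as
$$|I|(\hat\Theta\hat\Sigma-\mathrm{Id})+\hat\Theta\sum_{i\in I}(X_iX_i^\top-\hat\Sigma).$$
The KKT conditions bound the entries of the first term by $C|I|\lambda_0$. By (S.7), each $X^\top\hat\Theta_j$ is a combination of members of $\mathcal D$ whose coefficients have bounded $\ell_1$-norm. So (S.3) bounds the second term. ∎

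### D.6 Proof of Lemma B.6

We show that the maximum stays at the same level even when the perturbation is multiplied by $a=\rho^{-1/2}\to\infty$. Work on the event, depending only on $X$, on which Lemma B.5 and the bounds of Lemma B.1 for $\mathcal D$ hold. For $0\le k\le n$, put
$$U_{jk}=\mathcal C_k[Z_{\cdot j}\varepsilon],\qquad R_{jk}=\mathcal C_k[X^\top(\hat u_j-u_j)\,\varepsilon]+\mathcal C_k[Z_{\cdot j}X^\top h].$$
The cross term $\mathcal C_k[X^\top(\hat u_j-u_j)\,X^\top h]$ is $O(\rho^2/\sqrt L)$. Hence
$$V_{jk}=U_{jk}+R_{jk}+o_p(1)(d_k+L^{-1/2}).\tag{S.18}$$

**Step 1 (The amplified maximum).** Let $z^\pm=Z_{\cdot j}\pm aX^\top(\hat u_j-u_j)$ and $m_j=\max_k|\mathcal C_k[Z_{\cdot j}X^\top h]|$. Then
$$|U_{jk}|+a|R_{jk}|\le\max_\pm|\mathcal C_k[z^\pm\varepsilon]|+am_j.$$
By (S.7),
$$\|z^\pm\|_n^2=(1\mp a)\|Z_{\cdot j}\|_n^2\pm a\|X^\top\hat u_j\|_n^2+a(a\mp1)\|X^\top(\hat u_j-u_j)\|_n^2=1+O(a\delta_j+\rho/L).$$
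The $z^\pm$ are combinations of members of $\mathcal D$ whose coefficients have bounded $\ell_1$-norm, so they are regular.

Define $\bar M=\max_{j,k}w_j(|U_{jk}|+a|R_{jk}|+d_k)$. Applying (S.4) given $X$, with $\theta=4x/w_j$, we get
$$\mathbb P(\bar M>x+y/x\mid X)\le C\sum_je^{-2x^2/w_j^2-4y/w_j^2}\exp\{Ca(\sqrt L\,m_j+L\delta_j)\}.$$
Both $m_j$ and $\delta_j$ are controlled by partial sums of centered i.i.d. sub-exponential variables. By the Cauchy–Schwarz and Doob inequalities, the last factor has expectation at most
$$C\exp\{Ca^2(L\|h\|_1^2+L^2/n)\}\le Ce^{C\rho}.$$
Hence $\bar M\le x+O_p(1/x)$. By Proposition 3.2, $0\le\bar M-M=O_p(1/x)$.

**Step 2 (Back to the original scale).** By (S.18) and $x=O(\sqrt L)$, there is $0\le\eta=o_p(1)$ such that, uniformly,
$$w_j|V_{jk}-U_{jk}|\le\eta\,(\bar M-w_j|U_{jk}|)+o_p(1/x).\tag{S.19}$$
This gives $\max w_j|V_{jk}|\le M+\eta(\bar M-M)+o_p(1/x)=M+o_p(1/x)$.

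A maximizer of $w_j|U_{jk}|$ has $w_jd_k\le\bar M-M$, so it lies in $\mathcal K$ w.h.p. Evaluating (S.19) there gives the matching lower bound.

Finally, (S.19) and $w_j|U_{jk}|\le\bar M-w_jd_k$ imply
$$w_j|V_{jk}|\le\bar M-(1-\eta)w_jd_k+o_p(1/x).$$
So every maximizer of $w_j|V_{jk}|$ has $d_k=O_p(1/x)$. ∎
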